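# HIDDEN STATE CONSTRAINTS AND THE LIMITS OF SECOND ORDER NECESSARY CONDITIONS FOR WAVE EQUATIONS WITH FINAL POINT EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order necessary condition of Frankowska and Lü requires exact controllability of the linearized final point constraint. We study how far this can be weakened for internally controlled semilinear wave equations in smooth three dimensional domains. Suppose that no line has contact of infinite order with the boundary. For a generic Hölder coefficient $a$ in a term $a(t,\xi)\varphi(x)$, with $\varphi$ Lipschitz, the initial and final states determine $\varphi(x)$ on the region swept by the rays that avoid the closed control region. If such a ray exists and the linear equation is given more than its unique continuation time, the second order condition can fail at a unique global minimizer with a unique, normal multiplier. Under the geometric control condition it holds at every interior local minimizer. In a domain with an unilluminable point, we obtain the same failure with smooth, time independent data.

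**Mathematics Subject Classification.** 49K20, 35L71, 93B05.

*Keywords and phrases:* Optimal control, semilinear wave equation, second order necessary condition, geometric control condition.

## 1. Introduction

Let $D\subset\mathbb R^3$ be a bounded domain with $C^\infty$ boundary, $D_0\subset D$ a nonempty open set and $T>0$. Put
$$Q\triangleq(0,T)\times D,\qquad H\triangleq H_0^1(D)\times L^2(D),\qquad \Box\triangleq\partial_t^2-\Delta .$$
Write $\mathbf x=(x,x_t)$ for the state of a wave $x$, and $\mathcal U$ for the closed unit ball of $L^\infty(0,T;L^2(D))$. We study the system
$$\Box x=f(t,\xi,x)+\chi_{D_0}u\ \text{ in }Q,\qquad x|_{\partial D}=0,\qquad \mathbf x(0)=\mathbf x_0, \tag{1.1}$$
with the constraint
$$\mathbf x(T)\in\mathbf x_1+E, \tag{1.2}$$
where $\mathbf x_0,\mathbf x_1\in H$ and $E$ is a closed subspace of $H$. The cost is
$$J(u)=\int_Dg(\xi,x(T,\xi))\,d\xi+\int_Q\Big(\ell(t,\xi,x)+\frac\nu2u^2\Big)dt\,d\xi,\qquad\nu\ge0. \tag{1.3}$$
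The data belong to the following class.

**(A1)** *The functions $f,g,\ell$ are measurable and of class $C^2$ in their last variable $r$. They are bounded at $r=0$, and their first two $r$-derivatives are bounded.*

**Definition 1.1.** A control $u\in\mathcal U$ is admissible if its trajectory satisfies (1.2), and interior if it lies in the interior of $\mathcal U$. Local minimizers are understood among admissible controls, for the distance of $L^1(0,T;L^2(D))$.

Frankowska and Lü ([5], Thm. 2.5) proved a second order necessary condition for evolution equations with a Hilbert space valued equality constraint. Their central hypothesis, (2.17) in [5], is an exact controllability property of the linearized system. Their first example is (1.1) with finitely many equality constraints. Adding a scalar state for the integral cost puts (1.1)–(1.3) in their framework. We ask what survives when there are infinitely many constraints and the linearized system is only approximately controllable.

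At first order, it has been known since Egorov's example that multipliers may fail to exist, and finite codimensionality is the usual remedy (see [10], Chap. 4, and [11]). For waves, Liu, Lü and Zhang [12] showed, under mild assumptions, that finite codimensional controllability is equivalent to the geometric control condition of [2]. This characterizes a sufficient hypothesis. It does not say whether a multiplier, when it exists, satisfies the second order inequality. Second order conditions without normality (*e.g.* [1]) do not settle this either, since in our examples every multiplier is normal.

We show that the inequality fails generically once a ray avoids $\overline{D_0}$. The cause is that (1.2) then imposes a pointwise constraint on the state in an open subset of $Q$, and the linearized problem does not see this constraint. We have not found this phenomenon in the literature.

Three obstacles have to be overcome.

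- If the linearized constraint does not have dense range, two opposite abnormal multipliers make the inequality trivial. So the obstruction cannot be carried by a lost direction, as it is for the quadratic obstructions of [3].
- The nonlinearity is local and is chosen once. It must constrain the trajectories of all admissible controls, which are merely square integrable in space.
- A time independent nonlinearity cannot be made to oscillate along a ray. The oscillation in time has to come from the unknown trajectory.

We test the equation against wave packets of increasing frequency and apply Baire's theorem. The use of packets along uncontrolled rays goes back to Ralston [14], and we estimate them with the theorem of Melrose and Sjöstrand [13]. Reading a slowly varying factor from the high frequencies of a rough coefficient is an idea familiar from random inverse scattering [7]. Regularity of waves in a shadow was used for an inverse problem in [4]. Our last example is a rotationally symmetric version of Penrose's unilluminable room (see [15]).

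Section 2 contains the statements, Section 3 the tools on wave propagation, and Section 4 the proofs. Two explicit examples are worked out in Section 5.

## 2. Statement of the main results

Superposition by $f$ is of class $C^2$ from $L^6(Q)$ to $L^2(Q)$, and $u\mapsto(J(u),\mathbf x(T))$ is of class $C^2$ on $L^2(Q)$. Let $\bar u$ be an interior admissible control and $\bar L$ the derivative of $u\mapsto\mathbf x(T)$ at $\bar u$. Set
$$\mathcal L(u)\triangleq\alpha J(u)+\langle\beta,\mathbf x(T)\rangle_H .$$
A *multiplier* is a nonzero pair $(\alpha,\beta)\in\mathbb R_+\times E^\perp$ with $\mathcal L'(\bar u)=0$. A direction $u\in L^\infty(0,T;L^2(D))$ is *critical* if $J'(\bar u)u\le0$ and $\bar Lu\in E$. At an interior control the curvature term $\Upsilon$ of [5] vanishes. For bounded directions, the conclusion of Theorem 2.5 of [5] then reads as follows.

**(SO)** *For each critical direction $u$ there is a multiplier such that $\mathcal L''(\bar u)(u,u)\ge0$.*

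Hypothesis (2.17) of [5] says here that $P\bar L$ maps $L^\infty(0,T;L^2(D))$ onto $E^\perp$, where $P$ is the orthogonal projection onto $E^\perp$.

For $u\in L^2(Q)$, let $y_u$ solve (1.1) with $f=0$ and $\mathbf x_0=0$, and put $Lu\triangleq\mathbf y_u(T)$. The unique continuation time is
$$T_0\triangleq2\sup_{\xi\in D}\operatorname{dist}_D(\xi,D_0),$$
where distances are measured along paths in $D$.

A *ray* is the spatial projection $\gamma:\mathbb R\to\overline D$ of a generalized bicharacteristic of $\Box$, parametrized by time ([6], Sect. 24.3). It moves on straight lines at unit speed in $D$, reflects at transversal encounters with $\partial D$, and may glide along $\partial D$.

**Definition 2.1.** The *uncontrolled region* $\mathcal N$ consists of the points $(t,\xi)\in[0,T]\times D$ for which there is a unit vector $v$ such that no ray with $\gamma(t)=\xi$ and $\dot\gamma(t)=v$ meets $\overline{D_0}$ during $[0,T]$.

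Let $\mathcal A$ be the closure of $C^\infty(\overline Q)$ in the Fréchet space $\bigcap_{0<\theta<1}C^{0,\theta}(\overline Q)$. A set is *residual* if it contains a countable intersection of dense open sets. Residual subsets of Fréchet spaces are dense, so they contain arbitrarily small elements.

**Theorem 2.2.** *There is a residual set $\mathcal A_0\subset\mathcal A$, depending only on $D$, $D_0$ and $T$, with the following property. Let*
$$f(t,\xi,r)=f_0(t,\xi,r)+a(t,\xi)\varphi(r),\qquad a\in\mathcal A_0,$$
*where $\varphi$ is Lipschitz and $f_0$ is measurable, bounded at $r=0$, and Lipschitz in $(t,r)$ uniformly in $\xi$. If two solutions $x^1,x^2$ of (1.1), with controls in $L^2(Q)$, have the same initial state and the same final state, then*
$$\varphi(x^1)=\varphi(x^2)\quad\text{a.e. in }\mathcal N .$$

We next describe the kind of counterexample that this produces.

**Definition 2.3.** A problem with $\mathbf x_0=\mathbf x_1=0$ and $\nu=1$ *violates (SO) with index $n$* if:

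- (a) $\bar u=0$ is admissible, and $J(u)=\frac12|u|_{L^2(Q)}^2$ for every admissible $u$;
- (b) the multipliers at $\bar u$ are exactly the pairs $(\alpha,0)$ with $\alpha>0$;
- (c) $J''(0)$ is negative definite on an $n$-dimensional space of critical directions.

Thus $\bar u$ is the unique global minimizer, with quadratic growth, and its multiplier is normal and unique up to scaling. We use two more assumptions.

**(A2)** *No straight line has contact of infinite order with $\partial D$.*

**(A3)** *$\varphi\in C^2(\mathbb R)$ has bounded first and second derivatives, $\varphi(0)=\varphi'(0)=0$, and $\varphi(r)\ne0$ for $r\ne0$.*

Examples for (A3) are $r^2/(1+r^2)$, $r-\sin r$ and $e^{-1/r^2}$.

**Theorem 2.4.** *Assume (A2).*

*(i) Suppose that every ray meets $D_0$ during $(0,T)$. Then (SO) holds at every interior local minimizer, for every $E$ and all data satisfying (A1).*

*(ii) Suppose that $T>T_0$ and that some ray avoids $\overline{D_0}$ during $[0,T]$. For each $n\ge1$ there are an $n$-dimensional $E$ and a smooth $g$ such that, for all $a\in\mathcal A_0$ and all $\varphi$ satisfying (A3), the problem with $f=a\varphi$ and $\ell=0$ violates (SO) with index $n$.*

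Part (i) is a short consequence of known results [2, 5, 12]. It is included to show that (ii) locates the threshold.

**Remark 2.5.** In (ii), $\operatorname{Im}L$ is dense, and the wave component of the second order reachable set $R^{L(2)}$ of [5] contains a translate of it. Hence the set $\widetilde\Theta$ of [5] is the whole space, and (H4), (2.21) and (2.22) of [5] hold. The conditions on tangents are trivial for bounded directions at $\bar u=0$. So *every hypothesis of Theorems 2.5 and 2.7 of [5] holds except (2.17)*, and their conclusions fail.

Passing to conditions of higher order does not help.

**Theorem 2.6.** *Assume (A1), with $f$ uniformly Lipschitz in $t$, $E=\{0\}$, $\nu=0$, and $\ell(t,\xi,\cdot)=0$ for $(t,\xi)\notin\mathcal N$. Let $\bar u$ be any admissible control, with trajectory $\bar x$. For $a\in\mathcal A_0$, put*
$$\hat f(t,\xi,r)\triangleq f(t,\xi,r)+a(t,\xi)\exp\big(-(r-\bar x(t,\xi))^{-2}\big).$$
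*Then $\hat f$ satisfies (A1), and $\bar u$ is a global minimizer of the problem with $\hat f$ in place of $f$.*

The difference $\hat f-f$ vanishes to infinite order at $r=\bar x$. Consider any condition that is necessary throughout the class (A1) and uses only the values and $r$-derivatives of $f$ along $\bar x$. For the problems of Theorem 2.6, such a condition rejects no admissible control.

In some geometries, neither roughness nor time dependence is needed.

**(A4)** *There are $\xi_*\in D$ and a unit vector $v$ such that no ray through $\xi_*$ meets $\overline{D_0}$, and no ray with $\gamma(0)=\xi_*$, $\dot\gamma(0)=v$ passes through $\xi_*$ at a time $t\neq0$.*

For a ball $\omega$ with $\overline\omega\subset D$, let $\mathcal F_\omega$ be the Fréchet space of all $f=f(\xi,r)\in C^\infty(\mathbb R^3\times\mathbb R)$ that are supported in $\overline\omega\times[-1,1]$ and vanish to infinite order at $r=0$.

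**Theorem 2.7.** *Assume (A4). For every sufficiently small ball $\omega$ centred at $\xi_*$ there is a residual set $\mathcal F_0\subset\mathcal F_\omega$ with the following properties.*

*(i) If $f\in\mathcal F_0$ and $x$ solves (1.1) with $\mathbf x_0=0$, $u\in L^2(Q)$ and $\mathbf x(T)\in\operatorname{Im}L$, then $x=0$ on $[0,T]\times\omega$.*

*(ii) If $T>T_0$, then for each $n\ge1$ there are an $n$-dimensional $E$ and a smooth $g$ such that, for all $f\in\mathcal F_0$, the problem with $\ell=0$ violates (SO) with index $n$.*

**Remark 2.8.** Theorem 2.4 leaves out the borderline case in which every ray meets $\overline{D_0}$ during $[0,T]$ but the hypothesis of (i) fails. For $E=\{0\}$ we prove the failure of (SO) only in the geometries of Section 5.1. We do not know whether smooth nonlinearities suffice without (A4).

## 3. Preliminaries

All waves below satisfy the Dirichlet condition. Constants $C,c>0$ may vary between occurrences.

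### 3.1. Some results on wave propagation

We use the following published facts.

**(R1)** ([6], Sect. 24.3; [13]) Every sequence of rays has a subsequence converging locally uniformly to a ray. Under (A2), rays define a continuous flow on the unit sphere bundle over $\overline D$, with incident and reflected vectors identified.

**(R2)** ([13]; [6], Thm. 24.5.3) Let $w$ be a time derivative, of any order, of a finite energy wave on $\mathbb R\times D$. Suppose that $w=0$ for $t\ll0$ and that $F=\Box w$ has compact support in $\mathbb R\times\overline D$. If $w$ is not smooth up to the boundary near $(t,\xi)\notin\operatorname{supp}F$, then there are a ray $\gamma$ and $s<t$ with $\gamma(t)=\xi$ and $(s,\gamma(s))\in\operatorname{supp}F$. If $\operatorname{supp}F\subset\mathbb R\times D$, one may also require one of the covectors $\pm(1,-\dot\gamma(s))$ at this point to belong to $WF(F)$.

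**(R3)** ([2, 9]) Under (A2), if every ray meets $D_0$ during $(0,T)$, then $L$ is onto $H$. The controls of minimal norm are restrictions of free waves, so they belong to $L^\infty(0,T;L^2(D))$.

**(R4)** (Holmgren's theorem; see [8]) If $T>T_0$, then $\operatorname{Im}L$ is dense in $H$.

Rays are locally straight in $D$. Hence in (R1) the velocities also converge near every time at which the limit ray lies in $D$. In particular, $\mathcal N$ is open in $[0,T]\times D$.

Given a unit vector $v$, we write $\Phi(t,\xi)\triangleq t-v\cdot\xi$.

**Lemma 3.1.** *Let $K\subset\mathbb R\times D$ be compact and $Z\subset D$ open. Suppose that no ray with $(s,\gamma(s))\in K$ and $\dot\gamma(s)=v$ meets $\overline Z$ at a time $t\in[0,T]$ with $t\ge s$. Let $b$ range over a bounded set of $C^\infty$ functions supported in $K$, and let $\lambda\ge1$. Then, for each $N\ge1$, the solution of $\Box w=e^{i\lambda\Phi}b$ vanishing for $t\ll0$ satisfies*
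$$|w|_{L^2((0,T)\times Z)}\le C_N\lambda^{-N}.$$

*Proof.* Take arbitrary sequences $\lambda_n$ and $b_n$. Put $F_n=\lambda_n^Ne^{i\lambda_n\Phi}b_n$ and let $w_n$ be the corresponding solutions. It suffices to bound $w_n$ in $L^2((0,T)\times Z)$.

By integration by parts, the $N$-fold time primitives of the $F_n$ are uniformly bounded on bounded time intervals. So, for $(s_n)\in\ell^1$, the sum $w=\sum s_nw_n$ is the $N$-th time derivative of a finite energy wave. As a distribution, it depends continuously on $(s_n)$.

Let $F=\sum s_nF_n$. In a closed cone not containing $(1,-v)$ we have
$$|\widehat F_n(\eta)|\le C_M\lambda_n^N(|\eta|+\lambda_n)^{-M}\quad\text{for every }M .$$
Thus $WF(F)\subset K\times\mathbb R_+(1,-v)$. By (R2), $w$ is smooth on $[0,T]\times\overline Z$. The closed graph theorem now shows that $(s_n)\mapsto w$ is bounded from $\ell^1$ to $L^2((0,T)\times Z)$. Apply this to the unit vectors of $\ell^1$. □

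### 3.2. Wave packets

Fix $t_0\in[0,T]$, $\xi_0\in D$, a unit vector $v$, and $0<\varepsilon\le\rho<1/5$ with $\overline B(\xi_0,6\rho)\subset D$. Define a tube, its two ends and its core by
$$\begin{aligned}
\mathcal T&\triangleq\{|t-t_0|\le5\rho,\ |\xi-\xi_0-(t-t_0)v|\le\varepsilon\},\\
\mathcal T_\pm&\triangleq\mathcal T\cap\{\pm(t-t_0)\ge4\rho\},\\
\mathcal O&\triangleq\{|t-t_0|<4\rho,\ |\xi-\xi_0-(t-t_0)v|<\varepsilon/2\}.
\end{aligned}$$
For an open set $Z\subset D$, consider the following condition.

**(W)** *For either sign, no ray with $(s,\gamma(s))\in\mathcal T_\pm$ and $\dot\gamma(s)=v$ meets $\overline Z$ at a time $t\in[0,T]$ with $\pm(t-s)\ge0$.*

Put $\mathcal W\triangleq H^1(0,T;L^2(D))$.

**Lemma 3.2.** *Assume (W) and fix $N\ge1$. Let $V$ range over a bounded subset of $C^\infty([-1,T+1]\times\overline D)$ whose elements vanish for $\xi\notin Z$. For $\lambda\ge1$ there is a smooth complex function $p=p^1+p^2$ on $\overline Q$, vanishing on $\partial D$, for which the following hold uniformly in $\lambda$ and $V$.*

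*(a) $p^1=e^{i\lambda\Phi}b$, where $b$ is supported in $\mathcal T$, is bounded in $C^\infty$, and equals $1+O(\lambda^{-1})$ on $\mathcal O$.*

*(b) $p^2=0$ on $\mathcal O$, and*
$$|p^2|_{L^2((0,T)\times Z)}+|(\Box-V)p|_{L^2(Q)}\le C\lambda^{-N}.$$

*(c) $\big|\int_QpG\big|\le C\lambda^{-1}|G|_{\mathcal W}$ for every $G\in\mathcal W$.*

*Proof.* We have
$$\Box(e^{i\lambda\Phi}b)=e^{i\lambda\Phi}\big(2i\lambda(\partial_t+v\cdot\nabla)b+\Box b\big).$$
Let $b_0=\vartheta(\xi-\xi_0-(t-t_0)v)$, where $\vartheta\in C_c^\infty(B(0,\varepsilon))$ equals $1$ on $B(0,\varepsilon/2)$. For $|t-t_0|\le5\rho$, solve successively
$$2i(\partial_t+v\cdot\nabla)b_{j+1}=-(\Box-V)b_j,\qquad b_{j+1}|_{t=t_0}=0 .$$
Each $b_j$ is supported in $\mathcal T$ and bounded in $C^\infty$. The function $q=e^{i\lambda\Phi}\sum_{j=0}^N\lambda^{-j}b_j$ satisfies
$$(\Box-V)q=\lambda^{-N}e^{i\lambda\Phi}(\Box-V)b_N .$$

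Choose $\zeta\in C_c^\infty(t_0-5\rho,t_0+5\rho)$ with $\zeta=1$ for $|t-t_0|\le4\rho$, and set $p^1=\zeta q$. This gives (a).

Write $2\zeta'q_t+\zeta''q=F_++F_-$. Here $F_\pm=\lambda e^{i\lambda\Phi}c_\pm$, with $c_\pm$ supported in $\mathcal T_\pm$ and bounded in $C^\infty$. Let $w_\pm$ solve $\Box w_\pm=F_\pm$ with zero state at $t_0$, and set $p^2=-w_+-w_-$. Then $p^2=0$ for $|t-t_0|\le4\rho$, and
$$(\Box-V)p=\zeta(\Box-V)q-Vp^2 .$$
Lemma 3.1 and its time reversal give (b).

For (c), it is enough to show that $\big|\int_0^tp\,ds\big|_{L^2(D)}\le C\lambda^{-1}$ on $[0,T]$, and then to integrate by parts in $t$. For $p^1$ this follows from one integration by parts. Let $\Lambda$ be the square root of the Dirichlet operator $-\Delta$. Duhamel's formula gives
$$\int_{t_0}^tw_\pm\,ds=\int_{t_0}^t\big(1-\cos((t-s)\Lambda)\big)\Lambda^{-2}F_\pm(s)\,ds .$$
The operator $\Lambda^{-2}$ maps $L^2(D)$ into $H^2(D)$. By duality and two integrations by parts in the direction $v$, we get $|\Lambda^{-2}F_\pm(s)|_{L^2(D)}\le C\lambda^{-1}$. □

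We shall use these packets through Green's formula. If $z$ is a finite energy wave with $\Box z\in L^2(Q)$ and $\mathbf z(0)=\mathbf z(T)=0$, then
$$\Big|\int_Qp\,(\Box-V)z\Big|=\Big|\int_Qz\,(\Box-V)p\Big|\le C\lambda^{-N}|z|_{L^2(Q)}. \tag{3.1}$$

### 3.3. Regularity in an unilluminated ball

**Lemma 3.3.** *Let $\omega$ be a ball with $\overline\omega\subset D$. Suppose that no ray meets both $\overline\omega$ and $\overline{D_0}$ within a time interval of length $T+1$. Let $u$ range over a bounded subset of $L^2(Q)$, extended by zero in time. Let $x$ be the solution with nonlinearity $f\in\mathcal F_\omega$ that vanishes for $t\le0$. Then, on $[-1,T+1]\times\overline\omega$:*

*(a) $y_u$ is bounded in $C^\infty$;*

*(b) $x$ is bounded in $C^\infty$ if $f$ is bounded in $\mathcal F_\omega$;*

*(c) $x$ is bounded in $C^1$ if $f$ is bounded in $C^2$.*

*Proof.* By (R2), $y_u$ is smooth on this set. The closed graph theorem gives (a).

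The difference $w=x-y_u$ solves $\Box w=f(\xi,x)$ and is bounded in the energy norm. Suppose that $x(t)$ is bounded in $H^k(\omega)$ uniformly in $t$, for some $k\ge1$. Then $f(\cdot,x(t))$ is bounded in $H^k(D)$, with a bound depending on $f$ only through $|f|_{C^k}$. For $k=1$ this is the chain rule, and for $k\ge2$ it is Moser's estimate.

This source is supported in $\overline\omega\subset D$, so it is bounded in the domain of $\Lambda^k$. By Duhamel's formula, $(w,w_t)$ is bounded in $H^{k+1}(D)\times H^k(D)$. Together with (a), this bounds $x(t)$ in $H^{k+1}(\omega)$.

The steps $k=1,2$ and Sobolev's embedding give (c). Induction bounds all spatial derivatives of $w$ and $w_t$. The equation then bounds the higher time derivatives, which gives (b). □

## 4. Proofs of the main results

The results with a Hölder coefficient all rest on one linear statement.

**Proposition 4.1.** *There is a residual set $\mathcal A_0\subset\mathcal A$ with the following property. If $a\in\mathcal A_0$, $G_1,G_2\in\mathcal W$, $u\in L^2(Q)$ and*
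$$\Box z=aG_1+G_2+\chi_{D_0}u,\qquad\mathbf z(0)=\mathbf z(T)=0, \tag{4.1}$$
*then $G_1=0$ a.e. in $\mathcal N$.*

*Proof.* **Step 1.** Let $(t_0,\xi_0)\in\mathcal N$, with $v$ as in Definition 2.1. For small $\varepsilon=\rho$, the tube $\mathcal T$ is disjoint from $\mathbb R\times\overline{D_0}$, and (W) holds with $Z=D_0$. Otherwise (R1) would produce, as $\rho\to0$, a ray through $(t_0,\xi_0)$ with velocity $v$ that meets $\overline{D_0}$ during $[0,T]$.

Countably many of the corresponding cores $\mathcal O$ cover $\mathcal N$. For each of them, choose a countable subset of $C_c^\infty(\mathcal O\cap Q)$ that is dense in $L^2(\mathcal O\cap Q)$. For each chosen function $\psi$ and each integer $m\ge1$, let $\mathcal B_{\psi,m}$ be the set of $a\in\mathcal A$ for which (4.1) has a solution with
$$|G_1|_{\mathcal W}+|G_2|_{\mathcal W}+|u|_{L^2(Q)}\le m,\qquad\Big|\int_Q\psi G_1\Big|\ge\frac1m. \tag{4.2}$$
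Let $\mathcal A_0$ be the complement of the union of these sets. Its elements have the required property.

Each $\mathcal B_{\psi,m}$ is closed. Indeed, the triples satisfying (4.2) form a weakly compact set, convergence in $\mathcal A$ implies uniform convergence, and the final state depends weakly continuously on the source. It remains to show that $\mathcal B_{\psi,m}$ has empty interior.

**Step 2.** Suppose that it contains a neighbourhood of some $a_0$. By density we may take $a_0$ smooth. With $\Phi$ the phase of the tube associated with $\psi$, put
$$a_\lambda=a_0+\frac{\log\lambda}{\lambda}\,\psi\cos(\lambda\Phi).$$
Then $a_\lambda\to a_0$ in $\mathcal A$. So for large $\lambda$ there are $z,G_1,G_2,u$, depending on $\lambda$, that satisfy (4.1) and (4.2) with $a=a_\lambda$. The functions $z$ are bounded in $L^2(Q)$.

Take $p$ from Lemma 3.2 with $V=0$ and $N=1$. By (3.1),
$$\frac{\log\lambda}{\lambda}\int_Qp\,\psi\cos(\lambda\Phi)G_1=-\int_Qp\,(a_0G_1+G_2)-\int_Qp\,\chi_{D_0}u+O(\lambda^{-1}). \tag{4.3}$$
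The first integral on the right is $O(\lambda^{-1})$ by Lemma 3.2(c). The second is $O(\lambda^{-1})$ by Lemma 3.2(b), since $p^1$ vanishes on $D_0$.

On the support of $\psi$,
$$p\cos(\lambda\Phi)=\tfrac12+\tfrac12e^{2i\lambda\Phi}+O(\lambda^{-1}).$$
Moreover $\int_Qe^{2i\lambda\Phi}\psi G_1=O(\lambda^{-1})$, by integration by parts in $t$. Hence (4.3) gives $\int_Q\psi G_1=O(1/\log\lambda)$, which contradicts (4.2). □

*Proof of Theorem 2.2.* Each $x^j$ belongs to $C^1([0,T];L^2(D))$. So the functions
$$G_1=\varphi(x^1)-\varphi(x^2),\qquad G_2=f_0(\cdot,x^1)-f_0(\cdot,x^2)$$
are Lipschitz from $[0,T]$ to $L^2(D)$ and belong to $\mathcal W$. Apply Proposition 4.1 to $z=x^1-x^2$. □

The next lemma turns a hidden constraint into a counterexample.

**Lemma 4.2.** *Let $T>T_0$, let $\omega\subset D$ be a ball and let $n\ge1$. There are an $n$-dimensional $E$ and a smooth $g$ such that the problem with $\ell=0$ violates (SO) with index $n$ whenever $f$ has the following two properties:*

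- *$f$ satisfies (A1), and $f=f_r=0$ at $r=0$;*
- *every solution with $\mathbf x_0=0$ and $\mathbf x(T)\in\operatorname{Im}L$ satisfies $x(T)=0$ on $\omega$.*

*Proof.* Fix a nonzero $\psi\in C_c^\infty(\omega)$ with $\psi\ge0$. By (R4), the functions $y_u(T)$ with $u\in L^\infty(0,T;L^2(D))$ are dense in $H_0^1(D)$. Hence there are an $n$-dimensional space $\mathcal K$ of such controls and a constant $\kappa>0$ with
$$\kappa\int_D\psi\,y_u(T)^2\ge2|u|^2_{L^2(Q)}\qquad\forall u\in\mathcal K .$$
In particular $L$ is injective on $\mathcal K$. Put
$$E=L\mathcal K,\qquad g(\xi,r)=-\kappa\psi(\xi)(1-\cos r).$$

An admissible trajectory ends in $\operatorname{Im}L$, so its final cost is zero. This gives (a) of Definition 2.3.

At $\bar u=0$ we have $\bar L=L$ and $J'(0)=0$. The multiplier equation therefore says that $\beta\perp\operatorname{Im}L$, and (R4) gives (b).

Finally, each $u\in\mathcal K$ is critical and
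$$J''(0)(u,u)=|u|^2_{L^2(Q)}-\kappa\int_D\psi\,y_u(T)^2\le-|u|^2_{L^2(Q)}.$$
This gives (c). □

*Proof of Theorem 2.4.* (i) Consider $L$ and $\bar L$ on $L^\infty(0,T;L^2(D))$. By (R3), $PL$ is onto $E^\perp$. The linearized equation has a bounded potential, and its solution depends compactly on $u$ as an element of $L^2(Q)$. Thus $\bar L-L$ is compact, and $P\bar L$ has closed range.

If this range is $E^\perp$, then (2.17) of [5] holds and the set $\widetilde\Theta$ of [5] is the whole space. So (SO) follows from Theorem 2.5 of [5], or in this interior case from Lyusternik's theorem.

Otherwise, choose a nonzero $\beta\in E^\perp$ orthogonal to the range. Both $(0,\beta)$ and $(0,-\beta)$ are multipliers, and in each direction one of them satisfies the inequality.

(ii) Consider the position and velocity at time $T$ of the ray that avoids $\overline{D_0}$. By the continuity in (R1), rays with nearby data also avoid $\overline{D_0}$ during $[0,T]$. Some of these data lie over $D$. Since $\mathcal N$ is open, it contains a set $(T-\delta,T]\times\omega$ with $\omega$ a ball.

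Let $f=a\varphi$, $\mathbf x_0=0$ and $\mathbf x(T)=Lu'$. Then $z=x-y_{u'}$ satisfies (4.1) with $G_1=\varphi(x)$, $G_2=0$ and the control $u-u'$. By Proposition 4.1 and (A3), $x=0$ a.e. in $\mathcal N$. Continuity in time gives $x(T)=0$ on $\omega$, and Lemma 4.2 applies. □

*Proof of Theorem 2.6.* The function $\varphi(r)=e^{-1/r^2}$, with $\varphi(0)=0$, is bounded together with its derivatives. So $\hat f$ satisfies (A1), and $\bar x$ remains the trajectory of $\bar u$.

Let $x$ be admissible for the new problem. Apply Proposition 4.1 with
$$z=x-\bar x,\qquad G_1=\varphi(x-\bar x),\qquad G_2=f(\cdot,x)-f(\cdot,\bar x).$$
It gives $x=\bar x$ a.e. in $\mathcal N$. Since also $x(T)=\bar x(T)$, the two costs are equal. □

For Theorem 2.7 we perturb $f$ by a small bump near a point $(\xi_0,r_0)$. When $x(t,\xi_0)$ crosses the level $r_0$, the bump acts as a point source in space and time. The control cannot cancel the wave that it emits.

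*Proof of Theorem 2.7.* Part (ii) follows from (i) and Lemma 4.2, so we prove (i).

**Step 1.** Let $\omega=B(\xi_*,\rho)$. We claim that for all small $\rho$:

- $\overline B(\xi_*,7\rho)\subset D$, and no ray meets both this ball and $\overline{D_0}$ within a time interval of length $T+1$;
- no ray with $|\gamma(0)-\xi_*|\le7\rho$, $\dot\gamma(0)=v$ and $\pm(\gamma(0)-\xi_*)\cdot v\ge2\rho$ meets $\overline\omega$ for $0\le\pm t\le T$.

The first claim follows from (A4) and (R1). For the second, put $d=\frac12\operatorname{dist}(\xi_*,\partial D)$ and take $7\rho<d$. For $0\le\pm t\le d$ the ray is straight and stays outside $\overline\omega$. If it could meet $\overline\omega$ at a time $d\le\pm t\le T$ for arbitrarily small $\rho$, then (R1) would give a ray contradicting (A4).

Fix such a $\rho<1/5$ and put $Z=D_0\cup\omega$. Lemma 3.3 applies. For all $t_0\in[0,T]$, $\xi_0\in\omega$ and $\varepsilon\le\rho$, condition (W) holds and $\mathcal T$ is disjoint from $\mathbb R\times\overline{D_0}$.

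**Step 2.** Consider the countably many indices $\iota=(t_0,\xi_0,r_0,\varepsilon,m)$ with rational entries such that
$$\xi_0\in\omega,\quad0<|r_0|<1,\quad0<\varepsilon\le\rho,\quad[t_0-2\varepsilon,t_0+2\varepsilon]\subset[0,T],\quad m\ge1.$$
Let $\mathcal B_\iota$ be the set of $f\in\mathcal F_\omega$ for which there are $u,u'\in L^2(Q)$ of norm at most $m$, and $t_1$ with $|t_1-t_0|\le\varepsilon/4$, such that the solution from rest with control $u$ satisfies
$$\mathbf x(T)=Lu',\qquad x(t_1,\xi_0)=r_0,\qquad|x_t(t,\xi_0)|\ge\frac1m\ \text{ for }|t-t_0|\le2\varepsilon. \tag{4.4}$$

Suppose that (i) fails for $f$ and a solution $x$. By Lemma 3.3, $x$ is smooth on $[0,T]\times\omega$, so $x(\cdot,\xi_0)\not\equiv0$ for some rational $\xi_0\in\omega$. Since $x(0,\xi_0)=0$, there is a time interval on which $0<|x(\cdot,\xi_0)|<1$ and $x_t(\cdot,\xi_0)\ne0$. A rational level is crossed in this interval. Hence $f$ belongs to some $\mathcal B_\iota$.

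Each $\mathcal B_\iota$ is closed. Indeed, let $f_j\to f$ with $f_j\in\mathcal B_\iota$. Along a subsequence, the controls converge weakly and the times $t_1$ converge. The trajectories converge in $L^2(Q)$ by the energy estimate, and in $C^1([0,T]\times\overline\omega)$ by Lemma 3.3(b). So the equation and (4.4) pass to the limit.

It remains to show that $\mathcal B_\iota$ has empty interior.

**Step 3.** Suppose that $f$ is an interior point. Choose a nonnegative $\Psi\in C_c^\infty(\mathbb R^4)$, supported in the unit ball, with $\Psi\ge1$ on the ball of radius $1/2$. Set
$$e_\mu(\xi,r)=\mu^{-k}\Psi\big(\mu(\xi-\xi_0),\mu(r-r_0)\big).$$
For large $\mu$ we have $e_\mu\in\mathcal F_\omega$, and $e_\mu\to0$ in $C^{k-1}$. We can therefore fix $k\ge5$ so that $f+e_\mu\in\mathcal B_\iota$ for all large $\mu$. Let $x,u,u',t_1$ satisfy (4.4) for $f+e_\mu$. All constants below are independent of $\mu$.

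Let $x^0$ be the solution from rest with nonlinearity $f$ and the same control $u$. The energy estimate and Gronwall's inequality give
$$|x-x^0|_{L^2(Q)}\le C\mu^{-k}. \tag{4.5}$$
Put $V=f_r(\xi,x^0)$ and $z=x-y_{u'}$. Then $z$ is bounded in $L^2(Q)$, $\mathbf z(0)=\mathbf z(T)=0$, and
$$(\Box-V)z=e_\mu(\xi,x)+R+S+\chi_{D_0}(u-u'), \tag{4.6}$$
where
$$R=f(\xi,x)-f(\xi,x^0)-V(x-x^0),\qquad S=f(\xi,x^0)-V(x^0-y_{u'}).$$
By Lemma 3.3(a) and (b), applied with the fixed function $f$, both $V$ and $S$ are bounded in $C^\infty$. They vanish for $\xi\notin\omega$.

Take $p$ from Lemma 3.2 with this $V$, $\lambda=\sqrt\mu$ and $N=2k+10$, and insert (4.6) in (3.1). The terms are estimated as follows.

- The right side of (4.6) is bounded in $L^2(Q)$ and vanishes for $\xi\notin Z$. So $p^2$ contributes $O(\lambda^{-N})$.
- The product of $p^1$ and the control term is zero.
- Repeated integration by parts in the direction $v$ gives $\int_Qp^1S=O(\lambda^{-N})$.
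- Since $|R|\le C|x-x^0|^2$, (4.5) gives $\int_Qp^1R=O(\mu^{-2k})$.

Consequently,
$$\Big|\int_Qp^1e_\mu(\xi,x)\Big|\le C\mu^{-k-5}. \tag{4.7}$$

**Step 4.** We bound the same integral from below. Since $f+e_\mu$ is bounded in $C^2$, Lemma 3.3(c) gives a uniform Lipschitz constant $M$ for $x$ on $[0,T]\times\overline\omega$.

Let $(t,\xi)$ be a point where the integrand in (4.7) is nonzero. Then $|\xi-\xi_0|\le1/\mu$. Since $(t,\xi)\in\mathcal T$, we get $|t-t_0|\le2\varepsilon$ for large $\mu$. Also $|x(t,\xi_0)-r_0|\le(1+M)/\mu$, so (4.4) yields
$$|t-t_1|\le m(1+M)/\mu .$$
Thus the integrand is supported within distance $C/\mu$ of $(t_1,\xi_0)$. For large $\mu$ this neighbourhood lies in $\mathcal O\cap Q$, and on it
$$p^1=e^{i\lambda\Phi(t_1,\xi_0)}\big(1+O(\mu^{-1/2})\big).$$
The function $e_\mu(\xi,x(t,\xi))$ is nonnegative. By the Lipschitz bound, it is at least $\mu^{-k}$ on a ball of $\mathbb R^4$ with centre $(t_1,\xi_0)$ and radius $c/\mu$. Hence
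$$\Big|\int_Qp^1e_\mu(\xi,x)\Big|\ge c\mu^{-k-4},$$
which contradicts (4.7). The set $\mathcal F_0=\mathcal F_\omega\setminus\bigcup_\iota\mathcal B_\iota$ is therefore residual and satisfies (i). □

## 5. Two examples

The first example has a completely prescribed final state. The second verifies (A4).

### 5.1. A spherical shell

Let $R>1$, $D=\{1<|\xi|<R+1\}$ and $D_0=\{R<|\xi|<R+1\}$. Then
$$T_0=2(R-1)<T_1\triangleq2\sqrt{R^2-1}.$$

**Proposition 5.1.** *Let $E=\{0\}$.*

*(i) If $T<T_0$ or $T>T_1$, then (SO) holds at every interior local minimizer, for all data satisfying (A1).*

*(ii) If $T_0<T<T_1$, then for each $n\ge1$ there is $\ell$ such that, for all $a\in\mathcal A_0$ and all $\varphi$ satisfying (A3), the problem with $f=a\varphi$ and $g=0$ violates (SO) with index $n$.*

*Proof.* (i) A piece of ray contained in $\{1\le|\xi|\le R\}$ has at most one reflection, and its length is at most $T_1$. So Theorem 2.4(i) applies when $T>T_1$.

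For $T<T_0$, solve the homogeneous linearized equation with nonzero data at time $T/2$ supported in $\{1<|\xi|<R-T/2\}$. By finite speed of propagation, the solution vanishes on $(0,T)\times D_0$. Green's formula then shows that $\operatorname{Im}\bar L$ is not dense. Two opposite abnormal multipliers give (SO).

(ii) Choose $\delta\in(0,1)$ with
$$(1+\delta)^2+(T/2+\delta)^2<R^2,\qquad R-1+2\delta<T/2 .$$
Put $\Omega=\{|t-T/2|<\delta,\ 1<|\xi|<1+\delta\}$. A ray through $(t,\xi)\in\Omega$ with velocity orthogonal to $\xi$ is straight during $[0,T]$ and stays in $\{1<|\xi|<R\}$. Thus $\Omega\subset\mathcal N$. By Theorem 2.2 with $x^2=0$, every admissible trajectory vanishes on $\Omega$.

We now construct critical directions. Let $d=|\xi|-1$. Take a smooth $\vartheta$ equal to $1$ for $d\le R-1$ and to $0$ for $d\ge R-1+\delta$. For $F\in C_c^\infty(T/2-\delta,T/2+\delta)$, set
$$y=\vartheta(d)\,\frac{F(t+d)-F(t-d)}{|\xi|},\qquad u=\Box y. \tag{5.1}$$
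Then $y$ vanishes on $\partial D$ and near $t=0$ and $t=T$, while $u$ is bounded and vanishes outside $D_0$. So $y=y_u$ and $Lu=0$.

The radial derivative of $y$ at $|\xi|=1$ is $2F'(t)$. Hence $\int_\Omega y^2>0$ unless $F=0$. Let $F$ range over an $n$-dimensional space, and take $\ell=-\kappa\chi_\Omega(1-\cos r)$ with $\kappa$ large. Properties (a)–(c) of Definition 2.3 follow as in Lemma 4.2. □

**Remark 5.2.** Let instead $D=B(0,1)$ and $D_0=B(0,R)$ with $R<1$. Conservation of $|\gamma\times\dot\gamma|$ gives $\mathcal N=[0,T]\times(D\setminus\overline{D_0})$. For $a\in\mathcal A_0$ and injective Lipschitz $\varphi$, the two end states therefore determine the whole trajectory outside the control region. Using (5.1) with $d=1-|\xi|$ and a cutoff just inside $D_0$, we see that the conclusion of Proposition 5.1(ii) holds for every $T>2(1-R)$.

### 5.2. A room with an unilluminable point

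Write $\xi=(\xi',\xi_3)$. Choose $\sigma\in C^\infty([0,2])$ with $\sigma(s)=(s-1)^2$ on $[0,3/2]$, $\sigma>0$ on $[3/2,2]$, and $\sigma=1$ near $2$. Let
$$D=\Big\{|\xi'|^2<2,\ \ -\sigma(|\xi'|^2)\sqrt{1-|\xi'|^2/2}<\xi_3<\sqrt{1-|\xi'|^2/2}\Big\}.$$
This domain is smooth and its ceiling is half a spheroid. Its floor touches the plane $\xi_3=0$ along the circle $\Gamma=\{|\xi'|=1,\ \xi_3=0\}$.

Let $D_0$ be the ball with centre $(0,0,-1/2)$ and radius $1/10$. Its closure lies in the central pocket
$$\Pi=\{\xi\in\overline D\mid\xi_3<0,\ |\xi'|<1\}.$$
Fix $\theta\in(0,\pi/4)$ with $\theta/\pi$ irrational.

**Proposition 5.3.** *Assumption (A4) holds with $\xi_*=(\sqrt2\cos\theta,0,0)$ and $v=(0,1,0)$.*

*Proof.* The ray through $\xi_*$ with velocity $v$ is a billiard trajectory in the equatorial disc. It stays in $\{|\xi'|\ge\sqrt2\cos\theta\}$, and so avoids $\Gamma$. It reaches the radius $\sqrt2\cos\theta$ only at the polar angles $2j\theta$, $j\in\mathbb Z$. Since $\theta/\pi$ is irrational, it never returns to $\xi_*$.

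For the other part of (A4) we use two first integrals, writing $w=(w',w_3)$ for the velocity. By rotational symmetry, $\xi_1w_2-\xi_2w_1$ is constant on every ray. Its modulus is at most $1/10$ on rays that meet $\overline{D_0}$.

The function
$$I(\xi,w)=|\xi_3w'-w_3\xi'|^2-w_3^2$$
is constant along straight lines. On the ceiling, with normal $\mathbf n=(\xi'/2,\xi_3)$, a computation using $|\xi'|^2=2-2\xi_3^2$ gives
$$\mathbf n\cdot\nabla_wI=-2\xi_3^2\,(w\cdot\mathbf n).$$
Hence $I$ is preserved by reflections on the ceiling. It is also preserved by gliding, where the velocity is tangent and the acceleration is normal. The ceiling is strictly convex, so these are the only possible contacts. Thus $I$ is constant while a ray stays in $\{\xi_3>0\}$. On the plane $\xi_3=0$,
$$I=(|\xi'|^2-1)w_3^2. \tag{5.2}$$

Suppose that $\gamma(0)\in\overline{D_0}$ and $\gamma(t_*)=\xi_*$. Reversing time if necessary, we may assume $t_*>0$. Let
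$$t_1=\sup\{t<t_*\mid\gamma(t)\in\Pi\}.$$
Then $\gamma(t_1)$ lies in the closed unit disc of the plane $\xi_3=0$, and the ray visits $\Pi$ at times arbitrarily close to $t_1$ from the left.

The point $\gamma(t_1)$ is not on $\Gamma$. Indeed, the tangent plane there is horizontal, so a transversal reflection would keep the ray in $\{\xi_3\ge0\}$ near $t_1$. A tangent velocity has a nonzero radial component, by the bound on the angular momentum. The contact is then diffractive, and the ray is locally a horizontal segment. In both cases the ray would avoid $\Pi$ near $t_1$.

Therefore the ray crosses the open unit disc upwards at $t_1$, and $I<0$ by (5.2). Let $t_2\in(t_1,t_*]$ be the next time at which $\gamma_3=0$. Let $t\uparrow t_2$ along a sequence for which the velocities converge. Then (5.2) shows that $|\gamma'(t_2)|<1$ and that the vertical velocity is nonzero. So $t_2<t_*$, and the ray enters $\Pi$ just after $t_2$. This contradicts the definition of $t_1$. □

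Theorem 2.7 now applies. In this domain, for every $T>T_0$, condition (SO) fails at a unique global minimizer for problems whose nonlinearity and cost are smooth and independent of time.

## References

[1] A.V. Arutyunov and F.L. Pereira, Second-order necessary optimality conditions for problems without a priori normality assumptions. *Math. Oper. Res.* **31** (2006) 1–12.

[2] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* **30** (1992) 1024–1065.

[3] K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations. *J. Math. Pures Appl.* **136** (2020) 22–91.

[4] L. Busch, M. Lassas, L. Oksanen and M. Salo, On exponential instability of an inverse problem for the wave equation. Preprint (2025).

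[5] H. Frankowska and Q. Lü, Second order necessary conditions for optimal control problems of evolution equations involving final point equality constraints. *ESAIM: COCV* **27** (2021) 71.

[6] L. Hörmander, The analysis of linear partial differential operators III. Springer, Berlin (1985).

[7] M. Lassas, L. Päivärinta and E. Saksman, Inverse scattering problem for a two dimensional random potential. *Comm. Math. Phys.* **279** (2008) 669–703.

[8] C. Laurent and M. Léautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves. *J. Eur. Math. Soc.* **21** (2019) 957–1069.

[9] J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Trélat, Geometric control condition for the wave equation with a time-dependent observation domain. *Anal. PDE* **10** (2017) 983–1015.

[10] X. Li and J. Yong, Optimal control theory for infinite dimensional systems. Birkhäuser, Boston (1995).

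[11] X. Liu, Q. Lü, H. Zhang and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652.

[12] X. Liu, Q. Lü and X. Zhang, Finite codimensional controllability, and optimal control problems with endpoint state constraints. *J. Math. Pures Appl.* **138** (2020) 164–203.

[13] R.B. Melrose and J. Sjöstrand, Singularities of boundary value problems I, II. *Comm. Pure Appl. Math.* **31** (1978) 593–617; **35** (1982) 129–168.

[14] J.V. Ralston, Solutions of the wave equation with localized energy. *Comm. Pure Appl. Math.* **22** (1969) 807–823.

[15] J. Rauch, Illumination of bounded domains. *Amer. Math. Monthly* **85** (1978) 359–361.
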